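# Ergodic Theorems for Nonconvex Random Lagrangians, with an Exact Criterion in the Continuous Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider random lagrangians on a product of separable metric spaces that are lower semicontinuous in the first variable and upper semicontinuous in the second. Under local one-sided measurability and integrability conditions, imposed on each variable separately, their ergodic averages epi/hypo-converge almost surely to the expected lagrangian, and in fact converge in a stronger sense. This removes convexity, coercivity and finite dimension from the ergodic theorem of Bagh and Casey. For real-valued continuous lagrangians on locally compact spaces, over a standard probability space, we give a necessary and sufficient condition for almost sure epi/hypo-convergence along every ergodic sample with a given marginal. We apply the first theorem to stochastic programs with sampled constraints.

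AMS Subject Classification: 90C15, 90C47, 49J45, 37A30

Keywords: ergodic theorem, lagrangian, saddle point, epi/hypo-convergence, stochastic programming.

## 1 Introduction

A stochastic program with constraints in expectation has the form

$$(SP)\qquad \begin{array}{ll}\text{minimize} & Ef_0(x)=\int_\Xi f_0(\xi,x)\,P(d\xi)\quad\text{over } x\in X\\ \text{subject to} & Ef_i(x)\le 0,\quad 1\le i\le m_1,\\ & Ef_i(x)=0,\quad m_1<i\le m.\end{array}$$

Its solutions and multipliers are studied through the saddle points of $EL$, where $L(\xi,x,y)=f_0(\xi,x)+\sum_i y_if_i(\xi,x)$. When $P$ is observed only through a stationary ergodic sequence $\xi^1,\xi^2,\dots$, one works instead with

$$L^\nu(x,y)=\frac1\nu\sum_{k=1}^\nu L(\xi^k,x,y).$$

If $L^\nu$ epi/hypo-converges to $EL$ in the sense of Attouch and Wets [4], then cluster points of sampled saddle points are saddle points of $EL$.

For minimization alone, almost sure epi-convergence is known without convexity. See Artstein and Wets [3] for independent and identically distributed (iid) samples, and Korf and Wets [11] and Choirat, Hess and Seri [6] for ergodic ones. For lagrangians, Abdulfattah [1] treated iid samples. Bagh and Casey [5, Theorem 5.3] proved the ergodic theorem for closed convex-concave lagrangians on $\mathbb R^n\times\mathbb R^m$, under coercivity conditions on both $L$ and a dual lagrangian. Their proof rests on conjugate duality.

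Among related results, Salim [15] has an iid law of large numbers for monotone operators. Nonconvex minimax problems can be handled by uniform laws of large numbers, under joint continuity and two-sided domination [16, Chapter 5]. Deride and Royset [7] give deterministic criteria for the epi-convergence of sections of nonconvex lagrangians generated by perturbation functions.

We prove two ergodic theorems.

Theorem 5.1 holds on separable metric spaces. It applies whenever $L$ is lower semicontinuous (lsc) in $x$ and upper semicontinuous (usc) in $y$, its local infima in $x$ are measurable with integrable negative parts, and its local suprema in $y$ are measurable with integrable positive parts. Its conclusion is stronger than epi/hypo-convergence. Almost surely, every $y$ is the limit of points $y^\nu$ for which $L^\nu(\cdot,y^\nu)$ epi-converges to $EL(\cdot,y)$, and the symmetric statement holds in $x$. The theorem contains [5, Theorem 5.3] (Corollary 5.2). It also covers lagrangians for which pointwise convergence fails on every sample path (Example 5.5).

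Theorem 5.4 concerns real-valued, jointly continuous $L$ on locally compact spaces, over a standard probability space. It determines exactly when epi/hypo-convergence holds almost surely for all ergodic samples with marginal $P$. The criterion is simplest when $EL$ is continuous and $E|L|$ is locally bounded. In that case, each player must be able to secure one integrable bound against all nearby moves of the opponent, using randomized nearby replies that may depend on the move. This can happen although the uniform error of $L^\nu$ is almost surely unbounded (Example 5.6).

Section 2 introduces the modes of convergence, and Section 3 the probabilistic hypotheses. Section 4 constructs the ergodic samples needed for necessity. The ergodic theorems and the examples are in Section 5, and Section 6 returns to $(SP)$.

## 2 Epi/Hypo-Analysis

Throughout, $X$ and $Y$ are nonempty separable metric spaces, $B(x,\rho)$ is an open ball, and $\overline{\mathbb R}=[-\infty,\infty]$ with the convention $\infty-\infty=\infty$. Let $K,K^\nu:X\times Y\to\overline{\mathbb R}$. As in [4, 5], $K^\nu$ *epi/hypo-converges* to $K$, written $K^\nu\xrightarrow{e/h}K$, if at every $(x,y)$:

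(a) for each $x^\nu\to x$ there is $y^\nu\to y$ with $\liminf K^\nu(x^\nu,y^\nu)\ge K(x,y)$;

(b) for each $y^\nu\to y$ there is $x^\nu\to x$ with $\limsup K^\nu(x^\nu,y^\nu)\le K(x,y)$.

We say that $K^\nu$ converges *sectionally* to $K$ if the replies can be chosen in advance:

(a′) for each $y$ there is $y^\nu\to y$ such that $\liminf K^\nu(x^\nu,y^\nu)\ge K(x,y)$ for all $x$ and all $x^\nu\to x$;

(b′) for each $x$ there is $x^\nu\to x$ such that $\limsup K^\nu(x^\nu,y^\nu)\le K(x,y)$ for all $y$ and all $y^\nu\to y$.

Sectional convergence implies epi/hypo-convergence. It also gives the pairs (a), (b′) and (a′), (b), which define lopsided convergence in its two orders (see [8]). If $y^\nu$ is as in (a′), then $K^\nu(\cdot,y^\nu)$ epi-converges to $K(\cdot,y)$, because (b′) supplies the recovery sequences. Likewise, $K^\nu(x^\nu,\cdot)$ hypo-converges to $K(x,\cdot)$ for $x^\nu$ as in (b′). All these properties pass to subsequences.

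A point $(\bar x,\bar y)$ is an *$\varepsilon$-saddle point* of $K$ if

$$K(\bar x,y)-\varepsilon\le K(\bar x,\bar y)\le K(x,\bar y)+\varepsilon\qquad\text{for all }x,y.$$

For $\varepsilon=0$ these points form the set $\operatorname{argminimax}K$. The first part of the next proposition is the familiar stability property from [4].

**Proposition 2.1.** *(i) Let $K^\nu\xrightarrow{e/h}K$ and $\varepsilon^\nu\to0$. Suppose that, along a subsequence, $\varepsilon^\nu$-saddle points $(\bar x^\nu,\bar y^\nu)$ of $K^\nu$ converge to $(\bar x,\bar y)$. Then $(\bar x,\bar y)$ is a saddle point of $K$, and $K^\nu(\bar x^\nu,\bar y^\nu)\to K(\bar x,\bar y)$ along that subsequence.*

*(ii) If the convergence is sectional and $X,Y$ are compact, then*

$$\inf_X\sup_YK^\nu\to\inf_X\sup_YK,\qquad \sup_Y\inf_XK^\nu\to\sup_Y\inf_XK.$$

*Moreover, each saddle point of $K$ with finite value is then a limit of $\varepsilon^\nu$-saddle points of $K^\nu$, for some $\varepsilon^\nu\to0$.*

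**Proof.** (i) Put $v^\nu=K^\nu(\bar x^\nu,\bar y^\nu)$. By (a) and (b),

$$K(\bar x,y)\le\liminf v^\nu\le\limsup v^\nu\le K(x,\bar y)\qquad\text{for all }x,y.$$

Taking $(x,y)=(\bar x,\bar y)$ identifies the limit, and both claims follow.

(ii) Let $y^\nu\to y$ be as in (a′). Passing to convergent subsequences of near-minimizers gives

$$\liminf_\nu\inf_XK^\nu(\cdot,y^\nu)\ge\inf_XK(\cdot,y).\tag{1}$$

Hence $\liminf_\nu\sup_Y\inf_XK^\nu\ge\sup_Y\inf_XK$. Conversely, if near-maximizers $\bar y^\nu$ of $\inf_XK^\nu$ converge along a subsequence to $\bar y$, then (b) gives $\limsup\inf_XK^\nu(\cdot,\bar y^\nu)\le K(x,\bar y)$ for every $x$. This proves the second limit. The first is symmetric.

Let $(x,y)$ be a saddle point with finite value $v$, and take $x^\nu,y^\nu$ from (b′) and (a′). By (1) and its mirror image, all three members of

$$\inf_XK^\nu(\cdot,y^\nu)\le K^\nu(x^\nu,y^\nu)\le\sup_YK^\nu(x^\nu,\cdot)$$

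tend to $v$. □

## 3 Probabilistic Framework

Let $(\Xi,\mathcal S,P)$ be a complete probability space. It is *standard* if it is the completion of a Borel probability on a Polish space. For measurable $f:\Xi\to\overline{\mathbb R}$ we put $Ef=\int f^+dP-\int f^-dP$.

A *random lagrangian* is any $L:\Xi\times X\times Y\to\overline{\mathbb R}$ that is measurable in $\xi$. An *ergodic sample* is a stationary ergodic sequence $(\xi^k)$ whose terms have law $P$. An example is $\xi^k=\varphi^{k-1}(\xi)$, with $\varphi$ an ergodic measure preserving map.

Let $\mathcal Q$ be the set of finitely supported probabilities $Q=\sum_iw_i\delta_{\xi_i}$, with $w_i>0$, and write $Qf=\sum_iw_if(\xi_i)$. The empirical measure $P^\nu$ belongs to $\mathcal Q$, and $L^\nu=P^\nu L$. A *window* is a set

$$W=\{Q\in\mathcal Q:\ Q(\Xi_0)=1,\ Qg_1>0,\dots,Qg_r>0\},\tag{2}$$

where $P(\Xi_0)=1$ and the $g_i$ are real-valued and integrable, with $Eg_i>0$. Finite intersections of windows are windows. By Birkhoff's theorem, for each window $W$ and each ergodic sample,

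$$\text{almost surely, } P^\nu\in W\text{ for all large }\nu.\tag{3}$$

In particular, windows are nonempty.

Let $T$ be a separable metric space, and let $f:\Xi\times T\to\overline{\mathbb R}$ be measurable in $\xi$. We call $f$ *lower regular* at $t$ if, for each real $\alpha<Ef(t)$, there are a neighborhood $U$ of $t$ and a window $W$ such that

$$Qf(t')\ge\alpha\qquad\text{for all }t'\in U,\ Q\in W.$$

*Upper regularity* is defined by reversing both inequalities. Our general hypothesis is:

**(R)** For every $(x,y)$, $L(\cdot,\cdot,y)$ is lower regular at $x$, and $L(\cdot,x,\cdot)$ is upper regular at $y$.

It is usually checked through the following condition, in which the null sets and radii may depend on the point.

**(D)** For every $(x,y)$:

(i) almost surely, $L(\xi,\cdot,y)$ is lsc at $x$ and $L(\xi,x,\cdot)$ is usc at $y$;

(ii) for all small $\rho>0$, the function $\inf_{x'\in B(x,\rho)}L(\cdot,x',y)$ is measurable with integrable negative part, and $\sup_{y'\in B(y,\rho)}L(\cdot,x,y')$ is measurable with integrable positive part.

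**Lemma 3.1.** *Suppose that $f(\xi,\cdot)$ is almost surely lsc at $t$. Suppose also that, for all small $\rho$, $f_\rho=\inf_{t'\in B(t,\rho)}f(\cdot,t')$ is measurable with integrable negative part. Then $f$ is lower regular at $t$. The mirror statement holds for upper regularity. In particular, (D) implies (R).*

**Proof.** The argument goes back to Wald [18]. As $\rho\downarrow0$, $\min(f_\rho,1/\rho)$ increases almost surely to $f(\cdot,t)$. Given $\alpha<Ef(t)$, monotone convergence yields $\rho$ such that $h=\min(f_\rho,1/\rho)$ is integrable and $Eh>\alpha$. Take $U=B(t,\rho)$, $\Xi_0=\{h>-\infty\}$, and $g_1=h-\alpha$ on $\Xi_0$, extended by zero. □

The function $f_\rho$ is automatically measurable if $f$ is continuous in $t$. By the projection theorem, it is also measurable if $T$ is Polish and $f$ is jointly measurable. A *random lsc function* is a jointly measurable $f$ that is lsc in $t$.

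## 4 Ergodic Samples with a Prescribed Marginal

This section proves a converse to (3). It is used only in the necessity parts of Section 5.

Uniform laws under ergodic sampling have been studied by Peskir and Weber [13], Adams and Nobel [2], and van Handel [17]. The last of these, building on work of Stute and Topsøe, links them to uniformity under setwise convergence, for bounded classes and all marginals at once. Windows are in the same spirit. We need to treat one marginal, unbounded functions, and events defined by an infimum of suprema.

Let $\pi_1,\pi_2,\dots$ be finite measurable partitions of $\Xi$, each refining the previous one. Write $Q_l$ and $P_l$ for the vectors of masses that $Q$ and $P$ give to the cells of $\pi_l$. We use the $\ell^1$ norm on these vectors, and $q'\ll q$ means that $q'$ vanishes wherever $q$ does.

A probability vector $q$ on $\pi_l$ is *trapped* in a set $\mathcal B\subset\mathcal Q$ if, for some $\eta>0$,

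$$Q\in\mathcal Q,\quad Q_l\ll q,\quad |Q_l-q|<\eta\quad\Longrightarrow\quad Q\in\mathcal B.$$

Every probability vector $q'\ll q$ close enough to a trapped $q$ is also trapped.

The set $\mathcal B$ is *robust* if there is a sequence $(\pi_l)$ such that each $Q\in\mathcal B$ has $Q_l$ trapped for some $l$. If the vector of $Q$ on one partition is trapped, so is its vector on any finer partition. Taking joins, we see that countably many robust sets are robust along a common sequence $(\pi_l)$, and that their union is robust.

**Lemma 4.1.** *(i) If $F$ is a measurable map from $\Xi$ to a separable Banach space and $O$ is open, then $\{Q:QF\in O\}$ is robust.*

*(ii) If $f:\Xi\to\overline{\mathbb R}$ is measurable and $\alpha\in\mathbb R$, then $\{Q:Qf<\alpha\}$ and $\{Q:Qf>\alpha\}$ are robust.*

**Proof.** (i) Let $\pi_l$ be generated by the preimages of the first $l$ sets of a countable base. Fix $Q$ with $QF\in O$, and let $\gamma>0$. For large $l$, the oscillation of $F$ on each cell charged by $Q$ is at most $\gamma$. Then $\|F\|\le C$ on these cells, for some $C$. If $Q'_l\ll Q_l$, we have

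$$\|Q'F-QF\|\le2\gamma+C|Q'_l-Q_l|.$$

So $Q_l$ is trapped when $\gamma$ is small.

(ii) Add $\{f=\infty\}$ and $\{f=-\infty\}$ to the generators. If $f$ is finite at the atoms of $Q$, argue as in (i). Otherwise take $\eta$ smaller than every weight of $Q$. Any $Q'$ with $Q'_l\ll Q_l$ and $|Q'_l-Q_l|<\eta$ charges exactly the same cells as $Q$, so $Q'f$ and $Qf$ have the same infinite value. □

**Lemma 4.2.** *Let $\mathcal B$ be robust along $(\pi_l)$, and suppose that it meets every window. Let $d\in\mathbb N$ and $\varepsilon\in(0,1)$. Then, for some $l\ge d$, there is a convex combination of probability vectors*

$$P_l=\sum_{i=0}^rt_iq_i,\qquad t_0=\varepsilon,\quad t_i>0,$$

*in which $q_1,\dots,q_r$ are trapped in $\mathcal B$ and, when aggregated to $\pi_d$, lie within $\varepsilon$ of $P_d$.*

**Proof.** For $l\ge d$, let $T_l$ be the set of trapped vectors $q\ll P_l$ whose aggregate on $\pi_d$ is within $\varepsilon$ of $P_d$. We regard them as indexed by the non-null cells of $\pi_l$.

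Let $W_0$ be the window given by the functions $\varepsilon/\#\pi_d\pm(1_A-P(A))$, $A\in\pi_d$, with $\Xi_0$ the complement of the union of all null cells of all the partitions. Then

$$Q\in\mathcal B\cap W_0\quad\Longrightarrow\quad Q_l\in T_l\text{ for all large }l.\tag{4}$$

In particular, $T_l\neq\emptyset$ for large $l$.

It suffices to find $l$ and $q\in\operatorname{conv}T_l$ with $(1-\varepsilon)q\le P_l$, since we may then put $q_0=(P_l-(1-\varepsilon)q)/\varepsilon$. Suppose there are none, and put $c=1/(1-\varepsilon)$. For large $l$, separate $\operatorname{conv}T_l$ from $\{v:v\le cP_l\}$ by a nonzero vector $h_l$. Necessarily $h_l\ge0$. After normalization,

$$\langle h_l,P_l\rangle=1,\qquad\langle h_l,q\rangle\ge c\quad\text{for all }q\in T_l.\tag{5}$$

View $h_l$ as a simple function that vanishes on the null cells, so that $Eh_l=1$.

Komlós' theorem [10] states that a sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely to an integrable function. Apply it to $(h_l)$. We obtain convergence to a finite $h$ on a set $\Xi_1$ of full measure, and $Eh\le1<c$ by Fatou's lemma. Hence

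$$W_0\cap\{Q:Q(\Xi_1)=1,\ Qh<c\}$$

is a window, and it contains some $Q\in\mathcal B$. By (4) and (5), $Qh_l\ge c$ for all large $l$. Since $Q$ has finitely many atoms, all in $\Xi_1$, it follows that $Qh\ge c$. This is a contradiction. □

**Theorem 4.3.** *Let $(\Xi,\mathcal S,P)$ be standard. Let $\mathcal B_1,\mathcal B_2,\dots$ be robust sets, each of which meets every window. Then there is an ergodic sample such that, almost surely, for every $j$, $P^\nu\in\mathcal B_j$ for infinitely many $\nu$.*

**Proof.** We use two standard facts. First, the law of any random pair $(z,z')$ in Polish spaces is the law of $(z,\Phi(z,u))$ for some Borel map $\Phi$, with $u$ uniform on $[0,1]$ and independent of $z$ [9, Theorem 6.10]. Second, if $(z_k)$ is stationary and ergodic and $(u_k)$ is an independent iid sequence, then $(\Phi(z_k,u_k))$ is stationary and ergodic.

Choose partitions $(\pi_l)$ common to all the $\mathcal B_j$. Let $Z$ be the compact metrizable space of nested sequences of cells, and let $\kappa:\Xi\to Z$ be the coding map. Write $\hat P$ for the image of $P$, and identify each cell with the corresponding clopen subset of $Z$. The set $\mathcal M$ of shift-invariant probabilities on $Z^{\mathbb N}$ with marginal $\hat P$ is nonempty, compact and metrizable in the weak topology.

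*Step 1: the ergodic members of $\mathcal M$ form a dense $G_\delta$.* This is the classical argument; compare [12]. Ergodic measures are the extreme points of the compact metrizable convex set of all invariant probabilities, so they form a $G_\delta$.

Given $\mu\in\mathcal M$, concatenate independent copies of its first $b$ coordinates, and shift the result by an independent uniform element of $\{0,\dots,b-1\}$. The resulting law lies in $\mathcal M$. It is ergodic by Kolmogorov's zero-one law, and it tends to $\mu$ as $b\to\infty$.

*Step 2: open dense sets.* Let $G_{j,N}$ be the set of sequences $(z_k)$ such that, for some $\nu\ge N$ and some $l$, the frequency vector of $z_1,\dots,z_\nu$ on $\pi_l$ is trapped in $\mathcal B_j$. This set is open. Therefore

$$\mathcal O_{j,N}=\{\mu\in\mathcal M:\mu(G_{j,N})>1-1/N\}$$

is open. To show that it is dense, it suffices to approximate an ergodic $\mu^*\in\mathcal M$.

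Apply Lemma 4.2 to $\mathcal B_j$ with $d\ge2$ and $\varepsilon=d^{-2}$, and put

$$\hat P^i=\sum_{A\in\pi_l,\ P(A)>0}q_i(A)\,\hat P(\cdot\mid A).$$

Then $\hat P=\sum_it_i\hat P^i$. For $i\ge1$, couple $\hat P$ and $\hat P^i$ so that the two points lie in different cells of $\pi_d$ with probability at most $\varepsilon$. For $i=0$, use any coupling. Represent these couplings by maps $\Phi_i$, and let $\mu_i$ be the law of $(\Phi_i(z_k,u_k))$, where $(z_k)$ has law $\mu^*$. Each $\mu_i$ is ergodic with marginal $\hat P^i$, so $\mu=\sum_it_i\mu_i$ belongs to $\mathcal M$.

Under $\mu_i$, the frequency vectors on $\pi_l$ are almost surely $\ll q_i$ and converge to $q_i$. For $i\ge1$ they are therefore eventually trapped. Thus $\mu(G_{j,N})\ge1-\varepsilon$.

On events determined by the $\pi_d$-cells of the first $d$ coordinates, $\mu$ and $\mu^*$ differ by at most $(d+1)\varepsilon$. As $d\to\infty$, the measures $\mu$ therefore converge to $\mu^*$, and they eventually lie in $\mathcal O_{j,N}$.

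*Step 3: conclusion.* By Baire's theorem, some ergodic $\mu\in\mathcal M$ lies in every $\mathcal O_{j,N}$. Since $G_{j,N}$ decreases with $N$, we have $\mu(\bigcap_{j,N}G_{j,N})=1$.

Let $(z_k)$ have law $\mu$. Represent the law of $(\kappa(\xi),\xi)$ under $P$ by a map $\Phi$, and put $\xi^k=\Phi(z_k,u_k)$. This is an ergodic sample, and $\kappa(\xi^k)=z_k$ almost surely. Whenever a frequency vector of $z_1,\dots,z_\nu$ is trapped in $\mathcal B_j$, we have $P^\nu\in\mathcal B_j$. □

## 5 Ergodic Theorems for Random Lagrangians

**Ergodic Theorem 5.1.** *Let $X,Y$ be separable metric spaces, and let $L$ satisfy (R), as it does under (D). For every ergodic sample, almost surely, $L^\nu$ converges sectionally to $EL$. In particular, almost surely,*

$$L^\nu\xrightarrow{e/h}EL\qquad\text{and}\qquad\limsup_{\nu\to\infty}\operatorname{argminimax}L^\nu\subseteq\operatorname{argminimax}EL.$$

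The one-variable theorems produce an exceptional set for each $y$, and these sets may cover the whole sample space. We adapt the countable reduction of [11], which uses a dense subset of an epigraph. Here we take a dense subset of the graph of a map that records all the local lower bounds of a section at once.

**Proof.** We prove (a′); the proof of (b′) is symmetric. Let $U_1,U_2,\dots$ be a base of nonempty open sets of $X$. Define the deterministic quantities

$$s_k(y)=\sup_W\ \inf\{QL(x,y):Q\in W,\ x\in U_k\},$$

where $W$ runs over all windows. Lower regularity says that

$$\sup\{s_k(y):x\in U_k\}\ge EL(x,y)\qquad\text{for all }(x,y).\tag{6}$$

For fixed $k$ and $y$, apply (3) to a sequence of windows approaching the supremum. This gives, almost surely,

$$\liminf_\nu\inf_{U_k}L^\nu(\cdot,y)\ge s_k(y).\tag{7}$$

The graph of $y\mapsto(s_k(y))_k$ is a subset of the separable metrizable space $Y\times\overline{\mathbb R}^{\mathbb N}$. Hence there is a countable $Y_0\subset Y$ whose part of the graph is dense in the whole graph. Outside one null set, (7) holds for all $k$ and all $y\in Y_0$. Fix a sample path outside that set.

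Let $y\in Y$. Choose $y_j\in Y_0$ with $y_j\to y$ and $s_k(y_j)\to s_k(y)$ for every $k$. Let $\tau=\arctan$, extended continuously to $\overline{\mathbb R}$. By (7), there are $\nu_1<\nu_2<\cdots$ such that

$$\tau\Big(\inf_{U_k}L^\nu(\cdot,y_j)\Big)\ge\tau(s_k(y_j))-\frac1j\qquad\text{for }k\le j,\ \nu\ge\nu_j.$$

Put $y^\nu=y_j$ for $\nu_j\le\nu<\nu_{j+1}$. Then $y^\nu\to y$, and

$$\liminf_\nu\inf_{U_k}L^\nu(\cdot,y^\nu)\ge s_k(y)\qquad\text{for every }k.$$

If $x^\nu\to x$, it follows that $\liminf L^\nu(x^\nu,y^\nu)\ge s_k(y)$ whenever $x\in U_k$. Now (6) gives (a′). The inclusion of saddle points is Proposition 2.1(i). □

**Corollary 5.2.** *Let $X$ be Polish, let $Y=\mathbb R^m$, and let $L$ be concave in $y$. Suppose that, for each $y$, $L(\cdot,\cdot,y)$ agrees off a $P$-null set with a random lsc function that has an integrable lower bound near each point of $X$. Then (R) holds, and so does the conclusion of Theorem 5.1.*

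**Proof.** Lower regularity follows from Lemma 3.1. Upper regularity is vacuous if $EL(x,y)=\infty$. Otherwise $L(\cdot,x,y)$ is integrable. Let $V$ be a cube centered at $y$, with vertices $v_i$, and put

$$h=\min\{0,\min_iL(\cdot,x,v_i)\}.$$

This function is integrable. Concavity gives $L(\xi,x,\cdot)\ge h(\xi)$ on $V$. Applying concavity to $y'$ and $2y-y'$ then gives, almost surely,

$$h(\xi)\le L(\xi,x,y')\le2L(\xi,x,y)-h(\xi)\qquad\text{for all }y'\in V.$$

Being finite and concave on $V$, $L(\xi,x,\cdot)$ is continuous near $y$. Lemma 3.1 applies. □

**Remark.** Corollary 5.2 contains [5, Theorem 5.3]. There, $L(\xi,\cdot,y)$ is assumed lsc. Hypothesis (iii) of [5, Theorem 5.1], imposed on the dual lagrangian, says that $\inf_xL(\cdot,x,y)$ is integrable for every $y\in\mathbb R^m$; see [5, Section 6]. Finally, $L(\xi,\cdot,y)$ is the conjugate of $F^*(\xi,\cdot,y)$, where the convex parent $F$ is a random lsc function. Joint measurability follows because conjugation preserves random lsc functions [14, Theorem 14.50]. Neither coercivity condition of [5] is needed.

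Under mild regularity assumptions, (R) cannot be weakened if the conclusion is to survive the addition of deterministic constraints. Call $L$ *separable* if each $y$ admits a countable $X_y\subset X$ with

$$\inf_UQL(\cdot,y)=\inf_{U\cap X_y}QL(\cdot,y)\qquad\text{for all open }U\text{ and all }Q\in\mathcal Q,$$

and the same holds for suprema in the second variable. Real-valued separately continuous lagrangians are separable.

**Proposition 5.3.** *Let $(\Xi,\mathcal S,P)$ be standard and $L$ separable. Then (R) holds if and only if, for every ergodic sample and all nonempty closed $A\subset X$ and $B\subset Y$, almost surely $L^\nu\xrightarrow{e/h}EL$ on $A\times B$.*

**Proof.** Condition (R) passes to $A\times B$, so it is sufficient by Theorem 5.1.

Suppose that lower regularity fails at $(x,y)$ for some $\alpha<EL(x,y)$. Then each set

$$\mathcal B_j=\{Q:\inf_{B(x,1/j)}QL(\cdot,y)<\alpha\}$$

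meets every window. It is robust by separability and Lemma 4.1(ii). For the sample of Theorem 4.3, there are almost surely $\nu_1<\nu_2<\cdots$ and $x_j\to x$ with $L^{\nu_j}(x_j,y)<\alpha$. So (a) fails on $X\times\{y\}$. The case of upper regularity is symmetric. □

We now characterize epi/hypo-convergence on $X\times Y$ itself. Here the reply $y^\nu$ may depend on $x^\nu$, which leads to a weaker condition.

Let $X,Y$ be locally compact, and let $L$ be real-valued and continuous in $(x,y)$. For compact $V\subset Y$, let $\mathcal P(V)$ be the compact metrizable space of probabilities on $V$, and put

$$L(\xi,x,\mu)=\int_VL(\xi,x,y)\,\mu(dy).$$

Each of the following conditions consists of the statement given and its *mirror image*, obtained by exchanging the two variables and reversing the inequalities.

**(M)** For every $(x,y)$, every compact neighborhood $V$ of $y$ and every real $\alpha<EL(x,y)$, there are a neighborhood $U$ of $x$ and integrable $h_1,\dots,h_s$, with all $Eh_i>\alpha$, that have the following property. For each $x'\in U$ there are $i$ and $\mu\in\mathcal P(V)$ with $L(\cdot,x',\mu)\ge h_i$ almost surely.

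**(M₀)** For every $(x,y)$ and every compact neighborhood $V$ of $y$, there are a neighborhood $U$ of $x$ and an integrable $h$ with the following property. For each $x'\in U$ there is $\mu\in\mathcal P(V)$ with $L(\cdot,x',\mu)\ge h$ almost surely.

**Ergodic Theorem 5.4.** *Let $(\Xi,\mathcal S,P)$ be standard, and let $X,Y$ be locally compact separable metric spaces. Let $L$ be a real-valued random lagrangian, continuous in $(x,y)$. Then the following are equivalent:*

*(i) for every ergodic sample, $L^\nu\xrightarrow{e/h}EL$ almost surely;*

*(ii) $L$ satisfies (M).*

*If they fail, there is an ergodic sample for which the convergence fails almost surely. If $EL$ is continuous and $E|L|$ is locally bounded, they are also equivalent to (M₀).*

**Proof.** We match (a) with the stated halves of the conditions. The same arguments match (b) with the mirror halves. All implications pass through the following statement.

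**(W)** For every $(x,y)$, every compact neighborhood $V$ of $y$ and every real $\alpha<EL(x,y)$, there are a neighborhood $U$ of $x$ and a window $W$ such that

$$\max_VQL(x',\cdot)\ge\alpha\qquad\text{for all }x'\in U,\ Q\in W.\tag{8}$$

The map $(\xi,x)\mapsto L(\xi,x,\cdot)\in C(V)$ is measurable in $\xi$ and continuous in $x$. Thus $L(\xi,\cdot,\cdot)$ is continuous on $X\times\mathcal P(V)$. For integrable $h$, the set

$$\Gamma(h)=\{(x',\mu)\in X\times\mathcal P(V):L(\cdot,x',\mu)\ge h\text{ a.s.}\}$$

is therefore closed. Using a countable dense subset of $\Gamma(h)$, we also see that one null set serves for all of its points.

*Step 1: (W) implies that (a) holds almost surely.* Fix a countable base of $X$, and a countable family of compact sets that contains a neighborhood base at each point of $Y$. Consider the triples $(U,V,\alpha)$ drawn from these families and from the rationals. For each triple that admits a window satisfying (8), choose one. Almost surely, (3) holds for all the chosen windows.

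On such a path, for all $(x,y)$, all $x^\nu\to x$ and all $\rho>0$,

$$\liminf_\nu\sup_{B(y,\rho)}L^\nu(x^\nu,\cdot)\ge EL(x,y).$$

We may assume $EL(x,y)>-\infty$. Let the real numbers $\alpha_j$ increase strictly to $EL(x,y)$. Choose increasing $\nu_j$ such that the supremum over $B(y,1/j)$ exceeds $\alpha_j$ for $\nu\ge\nu_j$. For $\nu_j\le\nu<\nu_{j+1}$, choose $y^\nu$ in that ball with $L^\nu(x^\nu,y^\nu)>\alpha_j$. This proves (a).

*Step 2: if (W) fails, then (a) fails almost surely for some ergodic sample.* Let (W) fail at $x,y,V,\alpha$. Then each set

$$\mathcal B_j=\{Q:\max_VQL(x',\cdot)<\alpha\text{ for some }x'\in B(x,1/j)\}$$

meets every window. By continuity, $x'$ may be restricted to a countable dense set. Lemma 4.1(i), applied in $C(V)$, shows that $\mathcal B_j$ is robust.

For the sample of Theorem 4.3, there are almost surely $\nu_1<\nu_2<\cdots$ and $x_j\to x$ with $\max_VL^{\nu_j}(x_j,\cdot)<\alpha$. Put $x^{\nu_j}=x_j$, and $x^\nu=x$ for the other indices. Any sequence $y^\nu\to y$ eventually lies in $V$, so

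$$\liminf L^\nu(x^\nu,y^\nu)\le\alpha<EL(x,y).$$

*Step 3: (M) implies (W).* Take the $h_i$ real-valued. In (2), let $g_i=h_i-\alpha$, and let $\Xi_0$ omit the null sets attached to the sets $\Gamma(h_i)$. For $Q\in W$ and $x'\in U$, with the corresponding $i$ and $\mu$,

$$\max_VQL(x',\cdot)\ge QL(x',\mu)\ge Qh_i>\alpha.$$

*Step 4: (W) implies (M).* Choose $\alpha<\beta<EL(x,y)$. Take a compact $U$ and a window $W$ satisfying (8) with $\beta$ in place of $\alpha$. Write $W$ as in (2), with $g=(g_1,\dots,g_r)$, and fix $Q^*\in W$.

For $x'\in U$, the convex set

$$\{(QL(x',\cdot),Qg):Q\in\mathcal Q,\ Q(\Xi_0)=1\}\subset C(V)\times\mathbb R^r$$

is disjoint from the open convex set

$$O=\{(u,v):\max_Vu<\beta,\ v_i>0\text{ for all }i\}.$$

By the Hahn–Banach and Riesz theorems, there is a nonzero functional $(u,v)\mapsto\int u\,d\mu-\langle\lambda,v\rangle$ whose supremum on $O$ is at most its infimum on the first set. Boundedness above on $O$ forces $\mu\ge0$ and $\lambda\ge0$, and the supremum equals $\beta\mu(V)$. Hence

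$$\int_VQL(x',\cdot)\,d\mu\ \ge\ \beta\mu(V)+\langle\lambda,Qg\rangle\qquad\text{whenever }Q(\Xi_0)=1.\tag{9}$$

Every coordinate of $Q^*g$ is positive, so (9) excludes $\mu=0$. Normalize so that $\mu(V)=1$. Then

$$\langle\lambda,Q^*g\rangle\le\max_{U\times V}Q^*L-\beta.$$

Thus $\lambda$ lies in a bounded set $\Lambda\subset\mathbb R^r_+$ that does not depend on $x'$. Applied to point masses, (9) gives

$$L(\xi,x',\mu)\ge\beta+\langle\lambda,g(\xi)\rangle\qquad\text{for }\xi\in\Xi_0.$$

Choose $\delta>0$ with $\delta E\|g\|<\beta-\alpha$, and a finite $\delta$-net $\lambda^1,\dots,\lambda^s$ in $\Lambda$, both for the Euclidean norm. The functions

$$h_i=\beta+\langle\lambda^i,g\rangle-\delta\|g\|$$

satisfy (M).

*Step 5: the last assertion.* Let $EL$ be continuous and $E|L|$ locally bounded. Condition (M) implies (M₀), with $h=\min_ih_i$.

Conversely, assume (M₀), and let $x,y,V,\alpha$ be as in (W). It is enough to prove (8) for a smaller $V$. We may therefore choose a compact $U$ and a function $h$ as in (M₀), with $EL>\alpha$ on $U\times V$. The set $\Gamma=\Gamma(h)\cap(U\times\mathcal P(V))$ is compact and projects onto $U$. Since $E|L|$ is bounded on $U\times V$, Fubini's theorem gives

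$$E[L(\cdot,x',\mu)]=\int_VEL(x',\cdot)\,d\mu>\alpha\qquad\text{on }\Gamma.$$

By Lemma 3.1 with $T=\Gamma$, the restriction of $L$ to $\Gamma$ is lower regular at each point. Take a finite subcover of $\Gamma$ and intersect the corresponding windows. On the resulting window, $QL(x',\mu)\ge\alpha$ for all $(x',\mu)\in\Gamma$. This gives (8). □

Three examples show what can and cannot be expected of these theorems.

**Example 5.5 (the sections must move).** Let $\Xi=[0,1)$ with Lebesgue measure, and let $X=Y=\prod_{k\ge1}\{1,\dots,2^{k+1}\}$. Put

$$I_k(a)=[(a-1)2^{-k-1},\,a2^{-k-1}).$$

Define $L(\xi,x,y)=1$ if, for some $k$, the points $x$ and $y$ agree in their first $k$ coordinates and $\xi\in I_k(y_k)$. Otherwise put $L=0$.

The function $L$ is symmetric in $x$ and $y$. Its section $L(\xi,\cdot,y)$ is either zero or the indicator of a clopen cylinder. So $L$ is bounded and separately continuous, and (D) holds.

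Given any sample path, choose $t$ with $\xi^k\in I_k(t_k)$ for all $k$. Then $L^\nu(t,t)=1$ for every $\nu$, while $EL(t,t)\le1/2$. Thus pointwise convergence fails on every path, and constant sequences cannot be used in (b′). The convergence of fixed sections, which Bagh and Casey warn against using, is false here.

**Example 5.6 (convergence without domination).** Let $\Xi=(0,1)$ with Lebesgue measure, and let $X=Y=[0,1]$. Put $L(\xi,0,y)=0$ and, for $x>0$,

$$L(\xi,x,y)=\phi(\xi,x)\sin(y/x),\qquad\phi(\xi,x)=\frac{(1-\xi/x)^+}{x\log(e/x)}.$$

Since $L$ vanishes for $x\le\xi$, it is continuous in $(x,y)$. Also $E\phi(x)=1/(2\log(e/x))$, so $EL$ is continuous and $E|L|$ is bounded.

Near a point with $x>0$, $L$ is bounded uniformly in $\xi$. At $(0,y)$, condition (M₀) holds with $h=0$: the maximizer answers a small $x'>0$ with a multiple of $\pi x'$ in $V$, and the minimizer always answers with $0$. By Theorem 5.4, $L^\nu\xrightarrow{e/h}EL$ almost surely, for every ergodic sample.

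However, for $y>0$ and small $\xi$, some $x\in[2\xi,3\xi]$ has $\sin(y/x)=-1$. At that point,

$$\phi(\xi,x)\ge H(\xi):=\frac1{6\xi\log(e/\xi)}.$$

The function $H$ is not integrable. For an iid sample, the Borel–Cantelli lemma gives $\limsup H(\xi^\nu)/\nu=\infty$ almost surely. As $\phi\ge0$, it follows that

$$\liminf_\nu\inf_{x<\rho}L^\nu(x,y)=-\infty\qquad\text{for all }y>0,\ \rho>0.$$

So (R) fails, and the uniform error is almost surely unbounded.

**Example 5.7 (convexity does not replace semicontinuity).** Let $X=Y=[0,1]$, and let $\xi=(a,b)$ be uniform on $(0,1)^2$. With $0/0=0$, put

$$L(\xi,x,y)=\begin{cases}+\infty,&x>a,\\-\infty,&x\le a,\ y>b,\\ y/(x+y),&x\le a,\ y\le b.\end{cases}$$

This lagrangian is convex-concave, and it is bounded where finite. It is lsc in $x$, and it is usc in $y$ except at the origin.

For an iid sample, $L^\nu$ has the same form, with $a,b$ replaced by their sample minima $a^\nu,b^\nu$. The point $(a^\nu,b^\nu)$ is a saddle point and tends to the origin. Its value $b^\nu/(a^\nu+b^\nu)$ converges in law to the uniform distribution, since $\nu a^\nu$ and $\nu b^\nu$ converge in law to independent standard exponentials.

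By the Hewitt–Savage law, the lower and upper limits of these values are almost surely constant. Since the limit law is not degenerate, the two constants differ. By Proposition 2.1(i), $L^\nu$ almost surely has no epi/hypo-limit at all.

## 6 Application: Stochastic Programming

Consider $(SP)$ on a Polish space $X$. Let $f_0$ take values in $(-\infty,\infty]$, let $f_1,\dots,f_m$ be real-valued, and let all of them be jointly measurable. Take a nonempty $Y\subset\mathbb R_+^{m_1}\times\mathbb R^{m-m_1}$ and an lsc function $\vartheta:Y\to\mathbb R$, and put

$$L(\xi,x,y)=f_0(\xi,x)+\sum_{i=1}^my_if_i(\xi,x)-\vartheta(y).$$

Taking $Y$ to be the whole cone and $\vartheta=0$ gives the ordinary lagrangian. Taking $\vartheta$ to be the conjugate of a penalty function gives a penalized one. We assume:

$B_1$: For $0\le i\le m_1$ and each $x$, $f_i(\xi,\cdot)$ is almost surely lsc at $x$, and $f_i$ has an integrable lower bound on a neighborhood of $x$.

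$B_2$: For $i>m_1$, both $f_i$ and $-f_i$ have the properties in $B_1$.

$B_3$: For $i\ge1$ and each $x$, $f_i(\cdot,x)$ is integrable.

These assumptions allow integer variables and infinite recourse costs. They also allow chance constraints, through $f_i=1_{\{G(\xi,x)>0\}}-p$ with $G$ a random lsc function.

The model of [5, Theorem 6.1] is the case $m_1=0$, $Y=\mathbb R^m$, $f_0\ge0$, with $f_1,\dots,f_m$ deterministic finite convex functions on $\mathbb R^n$. Its level-boundedness and growth assumptions $A_2$ and $A_4$ play no role below.

**Theorem 6.1.** *Under $B_1$–$B_3$, for every ergodic sample, the following hold almost surely.*

*(i) $L^\nu$ converges sectionally to $EL$.*

*(ii) If $\varepsilon^\nu\to0$, every cluster point of a sequence of $\varepsilon^\nu$-saddle points of $L^\nu$ is a saddle point of $EL$. The values converge along the corresponding subsequence.*

*(iii) If $X$ and $Y$ are compact, the primal and dual values $\inf_X\sup_YL^\nu$ and $\sup_Y\inf_XL^\nu$ converge to those of $EL$, whether or not there is a duality gap.*

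**Proof.** We verify (R). For fixed $y$, $L$ is a constant plus a nonnegative combination of functions with the properties in $B_1$. Lemma 3.1 gives lower regularity.

Now fix $(x,y)$. If $Ef_0(x)=\infty$, then $EL(x,y)=\infty$, and upper regularity is vacuous. Otherwise $f_0(\cdot,x)$ is integrable, and $L(\xi,x,\cdot)$ is usc. On a small ball about $y$, it is bounded above by the integrable function

$$f_0(\xi,x)+(\|y\|+1)\sum_{i=1}^m|f_i(\xi,x)|-\vartheta(y)+1.$$

Its supremum over such a ball is measurable, being $f_0(\xi,x)$ plus an lsc function of the vector $(f_i(\xi,x))_{i\ge1}$. Lemma 3.1 gives upper regularity. The conclusions follow from Theorem 5.1 and Proposition 2.1. □
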